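# Joint Causal Bellman Bounds for Confounding Robust Policy Comparison

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Offline data are often used to decide which of several policies to deploy. When the data are confounded or lack overlap, the Causal Bellman Equation of Zhang & Bareinboim (2025) bounds each value separately, and subtracting these bounds can lose almost all information about a comparison. Under the same assumptions, we strengthen their theorem to an exact description of the value functions that $k$ policies can take jointly, and we determine the cost of approximating this set. The original equation sends all unobserved transitions to one extremal state. For $k\ge2$ policies, effective horizon $H$ and accuracy $\varepsilon$, we show that $\Theta_k((H/\varepsilon)^{(k-1)/2})$ such states are sufficient and, in the worst case, necessary. For fixed $k$ and discount, this gives a polynomial-time approximation scheme for the sharp bounds on any linear contrast of values. Under Gap-ETH, the exponent of its running time is optimal up to a constant factor, in both $H$ and $\varepsilon$.

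## 1 INTRODUCTION

An agent that cannot experiment must judge its options from trajectories recorded by someone else. The demonstrator may have reacted to unrecorded variables, and may never have tried some actions. Policy values are then only partially identified. Zhang & Bareinboim (2025) insert the bounds of Manski (1990) into Bellman's equation and obtain an interval for each value in a discounted Markov decision process (MDP).

No single one of these intervals can be shortened (see Alvarez & Ferrando (2026) for finite horizons). Decisions, however, depend on differences between policies or actions, and both sides of a difference are evaluated in the *same* unknown environment. Separate intervals ignore this constraint. Enforcing it leads to a nonconvex problem, which is coNP-hard in general rectangular robust MDPs (Engelen et al., 2026).

This paper solves that problem to any prescribed accuracy in the causal setting. We make three contributions. (1) We give a joint Causal Bellman Equation whose solutions are exactly the value functions compatible with the data. The earlier intervals are its coordinate projections. (2) We give an approximation scheme for the whole solution set, which certifies each bound with a compatible environment that nearly attains it. (3) We prove matching lower bounds for every $k\ge2$. The first result is elementary, and the other two are the main ones. Related work is discussed in Appendix A, and all proofs are in Appendix B.

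**Notations.** We write $\odot$ for the coordinatewise product, $\mathbf 1$ for the all-ones vector, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the max norm. We set $P(\neg x\mid s)=1-P(x\mid s)$. For a discount $\gamma\in(0,1)$, let $\tau=1-\gamma$ and $H=1/\tau$.

## 2 CHALLENGES OF COMPARING POLICIES

We use the model of Zhang & Bareinboim (2025), with the reward range rescaled to $[0,1]$.

**Definition 1** (Confounded MDP). The state and action spaces $\mathcal S,\mathcal X$ are finite. Given i.i.d. unobserved variables $U_t$, the data are generated by
$$X_t\leftarrow f_X(S_t,U_t),\qquad Y_t\leftarrow f_Y(S_t,X_t,U_t)\in[0,1],\qquad S_{t+1}\leftarrow f_S(S_t,X_t,U_t).$$
Deploying a policy $\pi$ replaces the first assignment by $X_t\sim\pi(\cdot\mid S_t)$.

The learner knows the observational distribution $P(x,y,s'\mid s)$ at each state. A model is *compatible* if it induces $P$. The nominal reward and transition functions are $\tilde{\mathcal R}(s,x)=\mathbb E[Y_t\mid s,x]$ and $\tilde{\mathcal T}(s,x,s')=P(s'\mid s,x)$, chosen arbitrarily when $P(x\mid s)=0$.

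Fix target policies $\boldsymbol\pi=(\pi_1,\dots,\pi_k)$. We multiply discounted returns by $\tau$, so that all values lie in $[0,1]$. The vector $\mathbf Q(s,x)\in\mathbb R^k$ collects the $k$ state-action values. For any such array, $\mathbf V(s)$ stands for $\sum_x\boldsymbol\pi(x\mid s)\odot\mathbf Q(s,x)$. Given vectors $\mathbf z(s,x)\in\mathbb R^k$, define the backup
$$\mathcal B_{\mathbf z}\mathbf Q(s,x)=P(x\mid s)\Big(\tau\tilde{\mathcal R}(s,x)\mathbf 1+\gamma\sum_{s'}\tilde{\mathcal T}(s,x,s')\mathbf V(s')\Big)+P(\neg x\mid s)\,\mathbf z(s,x).\tag{1}$$

Theorems 1 and 2 of Zhang & Bareinboim (2025) concern $k=1$. They state that $\underline V\le V\le\overline V$ and $\underline Q\le Q\le\overline Q$, where the two bounds solve $Q=\mathcal B_zQ$ with, respectively,
$$z=\gamma\min_{s'}V(s')\qquad\text{and}\qquad z=\tau+\gamma\max_{s'}V(s').\tag{2}$$

**Example 1.** Take one state and two actions, each logged half of the time. Action 1 always shows reward 1, and action 0 always shows reward 0. The true mean rewards can be any $\mathcal R(1)\in[1/2,1]$ and $\mathcal R(0)\in[0,1/2]$. Let $\pi_1,\pi_2$ play action 1 with probabilities $0.51$ and $0.5$.

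Subtracting the intervals from Eq. (2) gives $V_1-V_2\in[-0.495,0.505]$. The exact range is $[0,0.01]$, so $\pi_1$ is never worse. Information is lost even for a single policy. Under $\pi_2$, subtraction gives $Q(1)-Q(0)\in[-\gamma/2,\tau+\gamma/2]$, which is $H$ times wider than the exact range $[0,\tau]$.

**Definition 2** (Joint Identified Set). Let $\mathcal I$ be the set of arrays $\mathbf Q$ generated by compatible models. A *query* is a linear function $J(\mathbf Q)$ whose coefficients have absolute sum at most 2. Its sharp upper bound is $\overline J=\sup_{\mathbf Q\in\mathcal I}J(\mathbf Q)$.

Values, advantages and differences between policies are all queries. Sharp lower bounds are obtained from $-J$.

## 3 CONFOUNDING ROBUST JOINT EVALUATION

### 3.1 JOINT CAUSAL BELLMAN EQUATION

The data do not reveal what action $x$ would have done when the demonstrator chose another action. We give this missing part a name.

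**Definition 3** (Completion). A completion assigns to each $(s,x)$ a reward $w(s,x)\in[0,1]$ and a distribution $q(\cdot\mid s,x)$ on $\mathcal S$. It defines the MDP
$$\mathcal R=P(x\mid s)\tilde{\mathcal R}+P(\neg x\mid s)\,w,\qquad \mathcal T=P(x\mid s)\tilde{\mathcal T}+P(\neg x\mid s)\,q.\tag{3}$$
Its *anchors* are the states $s'$ with $P(\neg x\mid s)\,q(s'\mid s,x)>0$ for some $(s,x)$.

Completions describe exactly the dynamics of compatible models (Lemma 1). This lets us replace the minimum and maximum in Eq. (2) by a convex hull.

**Theorem 1** (Joint Causal Bellman Equation). *An array $\mathbf Q$ belongs to $\mathcal I$ if and only if there is a $\mathbf z$ with*
$$\mathbf Q=\mathcal B_{\mathbf z}\mathbf Q,\qquad \mathbf z(s,x)\in\tau[0,1]\mathbf 1+\gamma\,\mathrm{conv}\{\mathbf V(s'):s'\in\mathcal S\}\quad\text{for all }s,x.\tag{4}$$
*The range of each single value over $\mathcal I$ is the interval given by Eq. (2). For $k=1$, the set $\mathcal I$ is a union of $|\mathcal S|^2$ polytopes, and $\overline J$ is exactly computable in polynomial time for every query.*

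### 3.2 APPROXIMATION WITH ANCHOR STATES

Each bound in Eq. (2) uses one anchor. For $k\ge2$, the hull in Eq. (4) can have as many vertices as there are states. Nevertheless, the number of anchors needed does not depend on the size of the MDP.

**Theorem 2** (Few Anchors Suffice). *For every $\mathbf Q\in\mathcal I$ and $\varepsilon\in(0,1]$, some completion with $O_k((H/\varepsilon)^{(k-1)/2})$ anchors has values $\mathbf Q'$ satisfying $\|\mathbf Q'-\mathbf Q\|\le\varepsilon$.*

Once the anchors and their approximate values are guessed, Eq. (4) becomes linear. Below, $C_k$ is the constant of Lemma 2.

> **Algorithm 1** (Anchored Causal Evaluation)
>
> 1. Set $\delta=1/\lceil10H/\varepsilon\rceil$ and $r=\lceil C_k\delta^{-(k-1)/2}\rceil$.
> 2. For all $s_1^*,\dots,s_r^*\in\mathcal S$ and $\mathbf g_1,\dots,\mathbf g_r\in\{0,\delta,\dots,1\}^k$, solve the following linear program. Maximize $J(\mathbf Q)$ over $\mathbf Q$, $w(s,x)\in[0,1]$ and probability vectors $(q_j(s,x))_{j\le r}$, subject to
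> $$\mathbf Q=\mathcal B_{\mathbf z}\mathbf Q,\qquad\mathbf z(s,x)=\tau w(s,x)\mathbf 1+\gamma\sum_jq_j(s,x)\mathbf g_j,\qquad\|\mathbf V(s_j^*)-\mathbf g_j\|\le3\delta\ \ (j\le r).$$
> 3. Take the best solution, with objective $\hat J$. Return $J^+=\hat J+4\delta$ and the completion with rewards $w$ that moves to $s_j^*$ with probability $q_j$.

Let $n$ be the bit length of the rational input $P(x\mid s),\tilde{\mathcal R},\tilde{\mathcal T},\gamma,\boldsymbol\pi,J,\varepsilon$.

**Theorem 3** (Approximation Scheme). *Fix $k$, and let $\varepsilon\in(0,1]$. Alg. 1 runs in time*
$$(|\mathcal S|H/\varepsilon)^{O_k((H/\varepsilon)^{(k-1)/2})}\,\mathrm{poly}(n).$$
*The values $\mathbf Q'$ of the returned completion satisfy*
$$J(\mathbf Q')\le\overline J\le J^+\le J(\mathbf Q')+\varepsilon.$$
*Moreover, the arrays feasible in Step 2 form a union of polytopes within Hausdorff distance $\varepsilon$ of $\mathcal I$ in the max norm.*

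For two policies the exponent is $O(\sqrt{H/\varepsilon})$. The next result allows $P$ to be estimated.

**Proposition 1.** *If $\hat P(\cdot\mid s)$ is within total variation $\varepsilon'$ of $P(\cdot\mid s)$ for all $s$, their joint identified sets are within Hausdorff distance $H\varepsilon'$.*

### 3.3 OPTIMALITY

Gap-3SAT$_\beta$ is the task of distinguishing satisfiable 3-CNF formulas with $N$ clauses from those in which every assignment violates at least $\beta N$ clauses. By the PCP theorem, it is NP-hard for some $\beta>0$ (Arora & Barak, 2009). Gap-ETH is the hypothesis that, for some $\beta,\zeta>0$, it cannot be solved in time $O(2^{\zeta N})$ (Dinur, 2016; Manurangsi & Raghavendra, 2017).

Our lower bounds use one query at one state $s_0$:
$$J=\frac1{k-1}\sum_{i<k}V_i(s_0)-V_k(s_0).\tag{5}$$
For $k=2$, this is the difference between two policies.

**Theorem 4** (Matching Lower Bounds). *For each $k\ge2$, there are positive constants $c_k,H_k,\varepsilon_k$ such that the following hold for the query in Eq. (5), whenever $H\ge H_k$ and $0<\varepsilon\le\varepsilon_k$ are rational.*

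*(a) On some instance, every completion whose query value is at least $\overline J-\varepsilon$ has at least $c_k(H/\varepsilon)^{(k-1)/2}$ anchors.*

*(b) Unless $\mathrm P=\mathrm{NP}$, $\overline J$ cannot be approximated within $\varepsilon$ in time $\mathrm{poly}(n,H,1/\varepsilon)$. This remains true if either one of $H$ and $\varepsilon$ is fixed.*

*(c) Under Gap-ETH, for each fixed pair $H,\varepsilon$, no algorithm approximates $\overline J$ within $\varepsilon$ in time $O\big(n^{c_k(H/\varepsilon)^{(k-1)/2}}\big)$.*

Part (a) is unconditional and shows that Thm. 2 has the right order. Part (c) shows the same for the exponent in Thm. 3.

The intuition is as follows. When the policies differ slightly at every step, their likelihood ratios perform a random walk in $k-1$ dimensions. An environment that separates the policies nearly optimally must track this walk at resolution $\sqrt{\varepsilon/H}$. Its only memory is the anchor to which it sends the agent.

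## 4 CONCLUSIONS

We extended the Causal Bellman Equation from separate intervals to the exact joint identified set, and found the optimal exponent for approximating sharp contrasts. Our algorithm is model-based and enumerative, so it settles a worst-case question and is not meant as a practical solver. The lower bounds use stochastic target policies and a number of actions that grows with $1/\varepsilon$. We leave open whether deterministic targets allow a smaller exponent.

## A RELATED WORK

Three lines of research are relevant to our results.

**Partial Identification.** The one-step bounds are due to Manski (1990). Zhang & Bareinboim (2025) propagated them through discounted MDPs, and Li et al. (2025) treated optimal values. Alvarez & Ferrando (2026) proved that the local bounds combine sharply for a finite-horizon treatment regime. Our Lemma 1 and the sharpness of single intervals are stationary counterparts of their results, and we claim no novelty for them. For one-stage decisions, the benefit of bounding a difference directly is well known (Kallus & Zhou, 2018; Guerdan et al., 2024). The added difficulty in an MDP is that the unknown transitions multiply continuation values that depend on those same transitions.

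**Robust Policy Comparison.** Eq. (3) is a contamination set (Wang & Zou, 2021) whose radius is determined by the data. Ghavamzadeh et al. (2016) studied worst-case improvement over a baseline and its hardness. Engelen et al. (2026) showed that comparing two policies is coNP-hard under rectangular uncertainty, and tractable when the policies share no uncertain state-action pair. Their reduction confines each uncertain transition to two prescribed successors. It does not apply here, since unobserved mass may move to any state. Set-based value operators (Li et al., 2022) enclose the values generated by time-varying parameters, whereas $\mathcal I$ refers to one stationary environment. We know of no earlier polynomial-time approximation scheme for sharp policy contrasts in this causal model, and no earlier lower bound on its exponent.

**Geometric and Complexity Tools.** Lemma 2 is the classical construction of Dudley (1974) and Bronshtein & Ivanov (1975). Guessing a few quantities to linearize a program is a standard device. Lemma 3 combines Hadamard codes with the grouping of clauses used in Gap-ETH reductions (Chalermsook et al., 2017). Stage 4 of the proof of Thm. 4 adapts the touching-paraboloid idea behind the Alexandrov–Bakelman–Pucci estimate (Caffarelli & Cabré, 1995) to count the states of an MDP.

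## B PROOFS

We restate each result briefly and prove it, in the order of the main text.

**Lemma 1.** *A pair $(\mathcal R,\mathcal T)$ gives the interventional mean rewards and transitions of a compatible model if and only if it has the form of Eq. (3).*

*Proof.* For a compatible model, split the law of $(f_Y,f_S)(s,x,U)$ according to whether $f_X(s,U)=x$. The first part is observed, and the second defines $w$ and $q$.

Conversely, let $U$ contain independent draws $(X_s,Y_s,S'_s)\sim P(\cdot\mid s)$ and $S''_{s,x}\sim q(\cdot\mid s,x)$ for all $s,x$. Set $f_X(s,U)=X_s$. Let action $x$ produce $(Y_s,S'_s)$ if $x=X_s$, and $(w(s,x),S''_{s,x})$ otherwise. This model induces both $P$ and Eq. (3). ∎

The Bellman operator of a completion is therefore $\mathbf Q\mapsto\mathcal B_{\mathbf z}\mathbf Q$, with
$$\mathbf z(s,x)=\tau w(s,x)\mathbf 1+\gamma\sum_{s'}q(s'\mid s,x)\mathbf V(s').\tag{6}$$
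It is a $\gamma$-contraction. Hence its fixed point $\mathbf Q^{w,q}$ satisfies, for every array $\mathbf Q$,
$$\|\mathbf Q^{w,q}-\mathbf Q\|\le H\,\|\mathcal B_{\mathbf z}\mathbf Q-\mathbf Q\|.\tag{7}$$

**Theorem 1** (restated). *Eq. (4) characterizes $\mathcal I$, its projections are given by Eq. (2), and for $k=1$ it reduces to $|\mathcal S|^2$ linear systems.*

*Proof.* The membership condition in Eq. (4) says exactly that $\mathbf z$ has the form of Eq. (6). Lemma 1 and uniqueness of the fixed point give the first claim.

For one policy, the two operators defined by Eq. (2) are monotone contractions. By Eq. (4), every compatible $Q$ lies between its two images. Iterating gives $\underline Q\le Q\le\overline Q$. Both bounds satisfy Eq. (4) with $k=1$, so both are attained. Intermediate values are attained because completions form a convex set on which the values are continuous.

For $k=1$, enumerate a minimizing state $s_-$ and a maximizing state $s_+$. Impose $V(s_-)\le V(s)\le V(s_+)$ for all $s$. The membership condition becomes $\gamma V(s_-)\le z(s,x)\le\tau+\gamma V(s_+)$, so each pair gives one linear program. ∎

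**Lemma 2.** *For $\delta\in(0,1]$, every finite $F\subset[0,1]^k$ has a subset $F'$ of size at most $C_k\delta^{-(k-1)/2}$ such that every point of $\mathrm{conv}F$ is within Euclidean distance $\delta$ of $\mathrm{conv}F'$.*

*Proof.* Take a $2\sqrt\delta$-net of size $O_k(\delta^{-(k-1)/2})$ on the sphere of radius $2\sqrt k$ about $\frac12\mathbf 1$. Project each net point onto $\mathrm{conv}F$. By Carathéodory's theorem, each projection is a convex combination of at most $k+1$ points of $F$. Let $F'$ collect these points.

Fix a unit vector $\omega$, and let $a$ maximize $\langle\omega,\cdot\rangle$ on $\mathrm{conv}F$. Some point $o=a+t\omega$ with $t\ge1$ lies on the sphere. Let $o'$ be a nearest net point and $a'$ its projection. Then $\langle o'-a',a-a'\rangle\le0$, which rearranges to
$$t\langle\omega,a-a'\rangle\le\langle o-o',a-a'\rangle-|a-a'|^2\le|o-o'|^2/4\le\delta.$$
The support functions of the two hulls thus differ by at most $\delta$ in every unit direction, which proves the claim. ∎

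**Theorem 2** (restated). *Every $\mathbf Q\in\mathcal I$ is approximated within $\varepsilon$ using $O_k((H/\varepsilon)^{(k-1)/2})$ anchors.*

*Proof.* Apply Lemma 2 to $\{\mathbf V(s):s\in\mathcal S\}$ with $\delta=\varepsilon/H$, and choose one state for each selected point. Replace every $q(\cdot\mid s,x)$ by a distribution on these states under which the mean of $\mathbf V$ changes by at most $\delta$. The residual of $\mathbf Q$ in the new completion is at most $\delta$, and Eq. (7) applies. ∎

**Theorem 3** (restated). *Alg. 1 approximates $\mathcal I$ and $\overline J$ within $\varepsilon$, in the stated time.*

*Proof.* We argue in both directions. First let $\mathbf Q\in\mathcal I$, with $\mathbf z$ as in Eq. (6). Choose $s_j^*$ by Lemma 2, repeating states if needed, and round $\mathbf V(s_j^*)$ to $\mathbf g_j$. Keeping $w$, we can choose weights $q_j$ so that the vector $\hat{\mathbf z}$ of Step 2 satisfies $\|\hat{\mathbf z}-\mathbf z\|\le2\delta$. Let $\hat{\mathbf Q}$ be the fixed point of the contraction $\mathcal B_{\hat{\mathbf z}}$. Eq. (1) gives
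$$\|\hat{\mathbf Q}-\mathbf Q\|\le\max\{\gamma\|\hat{\mathbf Q}-\mathbf Q\|,\,2\delta\},$$
so $\|\hat{\mathbf Q}-\mathbf Q\|\le2\delta$. Then $\|\hat{\mathbf V}(s_j^*)-\mathbf g_j\|\le3\delta$, and $\hat{\mathbf Q}$ is feasible. It follows that $\overline J\le\hat J+4\delta$.

Conversely, a feasible array has residual at most $3\delta$ in the completion defined by its $w$ and $q_j$. By Eq. (7), it is within $3\delta H$ of that completion's values. This proves the Hausdorff bound and gives $J(\mathbf Q')\ge\hat J-6\delta H\ge J^+-\varepsilon$.

Finally, there are $(|\mathcal S|(1+1/\delta)^k)^r$ programs, each of size $\mathrm{poly}(n,r)$. ∎

*Proof of Proposition 1.* Fix a completion, with values $\mathbf Q$ under $P$. Coordinate $i$ of the backup at $(s,x)$ is the expectation, under $P(\cdot\mid s)$, of a $[0,1]$-valued variable. This variable equals $\tau Y+\gamma V_i(S')$ if the logged action is $x$, and $z_i(s,x)$ otherwise. Replacing $P$ by $\hat P$ creates a residual of at most $\varepsilon'$. Apply Eq. (7), and then exchange the roles of $P$ and $\hat P$. ∎

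For the lower bounds, a *test* is a distribution over Boolean literals that gives total mass exactly $1/2$ to positive literals. Under an assignment, $\mathrm{fail}(\theta)$ is the probability that a literal drawn from the test $\theta$ is false.

**Lemma 3.** *For all $\beta,c\in(0,1)$, there is an $\eta>0$ with the following property. Given a 3-CNF formula with $N$ clauses and an integer $m\ge2$, one can construct a family of tests in time $\mathrm{poly}(N,m)\,2^{O_{\beta,c}(N/m)}$ such that:*

1. *if the formula is satisfiable, some assignment gives $m$ tests failure probability zero;*
2. *if every assignment violates at least $\beta N$ clauses, then every assignment leaves fewer than $cm$ tests with $\mathrm{fail}(\theta)<\eta$.*

*Proof.* Let $t=\lceil N/m\rceil$. Fill $m$ blocks of $t$ slots by listing the clauses cyclically. Each clause fills at least $\lfloor mt/N\rfloor\ge mt/(2N)$ slots.

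Fix $\lambda>0$ with $\lambda^2<c\beta/4$. There is a constant $\Gamma=\Gamma(\lambda)$ such that one can construct, in polynomial time, a $\Gamma$-regular multigraph on $m$ vertices whose nontrivial normalized eigenvalues have absolute value at most $\lambda$. By the expander mixing lemma, two vertex sets with no edge between them have sizes whose product is at most $\lambda^2m^2$ (Arora & Barak, 2009, Ch. 21–22).

Let group $j$ concatenate the $\Gamma$ blocks adjacent to $j$. It has $t'=3\Gamma t$ variable occurrences, after padding short clauses by repetition. Introduce fresh variables $b_{j,a}$ for $a\in\{0,1\}^{t'}$. Also introduce one positive and one negative dummy literal, on two further variables.

For every string $\sigma\in\{0,1\}^{t'}$ of occurrence values that satisfies all clauses of group $j$, define a test by two steps.

- With probability $1/2$, take the literal asserting that a uniformly chosen occurrence has its value in $\sigma$. Otherwise, draw $a$ uniformly and take the literal asserting $b_{j,a}=\langle a,\sigma\rangle\bmod2$.
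- With probability $1/2$, output this literal. Otherwise, output the dummy literal of the opposite sign.

A satisfying assignment extends to the fresh variables so that one test in each group never fails. This proves the first claim.

For the second, two tests in one group contradict each other on half of the $b_{j,a}$. Their failure probabilities sum to at least $1/8$, so at most one test per group has failure probability below $1/16$.

Any assignment violates at least $\beta mt/2$ slots. Hence at least $\beta m/4$ blocks contain at least $\beta t/4$ violated slots each. By the mixing lemma, fewer than $cm$ groups avoid all these blocks. In every other group, each $\sigma$ disagrees with the assignment on at least $\beta t/4$ occurrences. Its test then fails with probability at least $\eta:=\beta/(48\Gamma)$, and $\eta<1/16$. ∎

**Theorem 4** (restated). *For the query in Eq. (5), order $(H/\varepsilon)^{(k-1)/2}$ anchors are needed. No fully polynomial scheme exists unless $\mathrm P=\mathrm{NP}$, and Gap-ETH forces an exponent of the same order.*

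*Proof.* There are five stages. The first four apply to any family of tests and any integer $A\ge1$. Write $d=k-1$. In these stages, constants $C,c>0$ depend only on $d$. We assume that $H$ is large enough and $\varepsilon$ small enough in terms of $d$ and $A$.

***Stage 1: the instance.*** Set
$$\kappa=\frac1{4d},\qquad\Delta=\sqrt{\gamma^{-2}-1},\qquad h=\Big\lfloor\frac1{4\Delta\sqrt\varepsilon}\Big\rfloor^{-1},\qquad m=h^{-d},$$
$$\alpha=\frac{dh^2}{\Delta^2},\qquad\rho=A\alpha,\qquad\mu=\frac{\gamma^2\rho}{2(1+\gamma)}.$$
Then $2\tau\le\Delta^2\le3\tau$, $16d\varepsilon\le\alpha\le64d\varepsilon$, and $m=\Theta_d((H/\varepsilon)^{d/2})$. We may also assume
$$d\rho^2\le\alpha\le2^{-13},\qquad\mu\le\rho\le1/64,\qquad h\le\Delta\le1/32.$$

Let $j_0$ be the least positive integer with $h^2j_0(j_0+1)/3\ge\Delta^2$. Then $j_0\ge2$ and $\Delta\le j_0h\le3\Delta$. Put $\Xi=h\{-j_0,\dots,j_0\}^d$. Let $\nu$ be the distribution that is uniform on $\Xi$ with probability $3\Delta^2/(h^2j_0(j_0+1))\ge1/3$, and equals $0$ otherwise. For $\xi\sim\nu$,
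$$\mathbb E\xi=0,\qquad\mathbb E\xi_i^2=\Delta^2,\qquad\gamma^2\mathbb E(1+\xi_i)^2=1,\qquad|\xi_i|\le3\Delta.\tag{8}$$

The actions are $\{*\}\cup\Xi$, and the demonstrator always plays $*$. The outcome of $*$ is thus known, while $\mathbf Q(s,\xi)=\mathbf z(s,\xi)$ is set by the completion. To *deviate* means to play the action $0\in\Xi$, and we write $\mathbf z(s)=\mathbf z(s,0)$. Unless stated otherwise, policies play $*$, which pays 0 and leads to $\bot$.

Let $p_0=\frac12\mathbf 1\in\mathbb R^d$. A point $g\in p_0+h\mathbb Z^d$ is *inner* if $\|g-p_0\|<1/8$, and *outer* if $1/8\le\|g-p_0\|\le1/4$. The states are as follows.

- **Absorbing states $\top,\bot$.** They pay 1 and 0, so their values are $\mathbf 1$ and $\mathbf 0$.
- **A state $b$ for each variable.** Policy $\pi_k$ deviates surely, and the others deviate with probability $\rho$.
- **Literal states $b^+,b^-$.** At $b^+$, action $*$ leads to $b$, and $\pi_k$ deviates surely. At $b^-$, action $*$ leads to $b$ with probability $\rho$.
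- **A state $\theta$ for each test.** Every policy plays $*$ with probability $\tau$, and $*$ leads to a literal drawn from $\theta$. Policy $\pi_k$ plays $\xi$ with probability $\gamma\nu(\xi)$. For $i\le d$, policy $\pi_i$ plays $\xi$ with probability $\gamma\nu(\xi)(1+\xi_i)$.
- **An exit state for each outer point $g$.** Let $r_g=\kappa|g|^2\in[1/64,9/64]$. Action $*$ pays $r_g$ and leads to $\top$ with probability $r_g$. For $i\le d$, policy $\pi_i$ deviates with probability $(g_i+\mu-r_g)/(1-r_g)$.
- **The state $s_0$.** Policy $\pi_k$ deviates surely, and the others deviate with probability $1/4$.

***Stage 2: identities valid for every completion.*** For $\mathbf z\in\mathbb R^k$, define
$$u(\mathbf z)=(z_1,\dots,z_d)-\mu\mathbf 1,\qquad D(\mathbf z)=z_k/\kappa-|u(\mathbf z)|^2.$$
The function $D$ is concave. Write $u(s),D(s)$ for the values at $\mathbf V(s)$, and note that $-\rho\le u_i(s)\le1$.

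With $\mathbf z=\mathbf z(s_0)$, the query equals $\kappa\sum_{i\le d}z_i-z_k$. Substitute Eq. (6) and complete the square. With $J_0=\gamma\kappa d(\mu+1/4)$, this gives
$$J=J_0-\tfrac34\tau w(s_0,0)-\gamma\kappa\sum_sq(s\mid s_0,0)\big(D(s)+|u(s)-p_0|^2\big).\tag{9}$$

At the exit state of $g$, we have $V_k=r_g$ and $r_g\le V_i\le g_i+\mu$ for $i\le d$. Thus $0\le u\le g$ coordinatewise, and
$$D=|g|^2-|u|^2\ge|g-u|^2.\tag{10}$$

Now fix a test state $\theta$. Draw $\xi\sim\nu$ and $s'\sim q(\cdot\mid\theta,\xi)$. Abbreviate $u=u(\theta)$, $u'=u(s')$ and $w=w(\theta,\xi)$. Let $\mathbf G=\mathbb E_{\ell\sim\theta}\mathbf V(\ell)$, and define
$$f_i=G_i-\gamma\rho/2+\mathbb E[(1+\xi_i)w],\qquad e=u'-(\mathbf 1+\xi)\odot u.$$
Since $(1-\gamma^2)\mu=\tau\gamma^2\rho/2$, the Bellman equations read
$$u=\gamma^2\mathbb E[(\mathbf 1+\xi)\odot u']+\tau\gamma f,\qquad V_k(\theta)=\gamma^2\mathbb EV_k(s')+\tau\gamma(G_k+\mathbb Ew).\tag{11}$$
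Eqs. (8) and (11) imply
$$\mathbb E[(\mathbf 1+\xi)\odot e]=-\tau f/\gamma,\qquad\gamma^2\mathbb E|e|^2=\gamma^2\mathbb E|u'|^2-|u|^2+2\tau\gamma\langle u,f\rangle.\tag{12}$$
Setting $\Psi(\theta)=(G_k+\mathbb Ew)/\kappa-2\langle u,f\rangle$, we obtain
$$D(\theta)=\gamma^2\mathbb ED(s')+\gamma^2\mathbb E|e|^2+\tau\gamma\Psi(\theta).\tag{13}$$

The terms of $\Psi$ that contain $w$ have a nonnegative sum, because $1/\kappa=4d$, $u_i\le1$ and $0\le1+\xi_i\le2$. Since half of the mass of $\theta$ is on positive literals, the remaining terms equal $\mathbb E_{\ell\sim\theta}\psi(\ell)$, where
$$\psi(b^+)=\frac{V_k(b^+)}\kappa+2\gamma\rho\sum_{i\le d}u_i(1-z_i(b)),\qquad\psi(b^-)=\frac{\gamma\rho z_k(b)}\kappa-2\gamma\rho^2\sum_{i\le d}u_iz_i(b).$$
Both are at least $-2d\rho^2\ge-2\alpha$. Hence $\Psi\ge-2\alpha$.

We claim that $D_*:=\min_sD(s)\ge-\alpha$. Every $\mathbf z(s,x)$ is a convex combination of state values, including those of $\top$ and $\bot$, so $D(\mathbf z(s,x))\ge D_*$. Consider where the minimum is attained.

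- At $\top$ or an exit state, $D\ge0$.
- At $\bot$, a variable or a literal, $|u_i|\le\rho$, so $D\ge-d\rho^2\ge-\alpha$.
- At a test, Eq. (13) gives $D_*\ge\gamma^2D_*-2\tau\gamma\alpha$, so $D_*\ge-2\gamma\alpha/(1+\gamma)\ge-\alpha$.
- At $s_0$, concavity gives $D_*\ge D(\mathbf z(s_0)/4)\ge D_*/4+\frac34D(\mathbf 0)$, so $D_*\ge D(\mathbf 0)\ge-\alpha$.

Define an assignment by declaring $b$ true when $z_1(b)\ge1/2$. A true variable has $z_k(b)/\kappa\ge(1/2-\mu)^2-\alpha\ge1/8$. If $u(\theta)\ge\frac14\mathbf 1$, a false positive literal has $\psi\ge\gamma\rho/4$, and a false negative literal has $\psi\ge\gamma\rho/8-2\alpha$. Therefore
$$\Psi(\theta)+2\alpha\ge\gamma\rho\,\mathrm{fail}(\theta)/8\qquad\text{whenever }u(\theta)\ge\tfrac14\mathbf 1.\tag{14}$$

***Stage 3: many passed tests give a large value.*** Suppose some assignment gives $m$ tests failure probability zero. There are at most $m$ inner points, so we can label distinct such tests by the inner points. Choose a completion as follows, and arbitrarily elsewhere.

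- Set $\mathbf z=\mathbf 1$ at true variables and exit states, by paying 1 and moving to $\top$.
- Set $\mathbf z=\mathbf 0$ at false variables and positive literals, by paying 0 and moving to $\bot$.
- At the test labelled $g$, action $\xi$ pays 0. It moves to the state of the grid point obtained by unbiased rounding of each coordinate of $(\mathbf 1+\xi)\odot g$. This point is inner or outer, since $3\Delta+h\le1/8$.
- At $s_0$, deviating pays 0 and moves to the test labelled $p_0$.

Exit states now have $u=g$ and $D=0$. Labelled tests have $\mathbf G=(\frac12\gamma\rho\mathbf 1,0)$, so $f=0$ and $\Psi=0$. On these tests, the first part of Eq. (11) is a contraction in $u$. By Eq. (8), its solution is $u=g$. Thus $e$ is the rounding error, and $\mathbb E|e|^2\le dh^2/4$.

Eq. (13) then gives $D\le\frac{\gamma^2}{1-\gamma^2}\cdot\frac{dh^2}4=\alpha/4$ on labelled tests. By Eq. (9),
$$\overline J\ge J_0-\gamma\kappa\alpha/4.\tag{15}$$

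***Stage 4: a large value requires many nearly passed tests.*** We prove the following, with constants $c_1\in(0,1)$ and $C_1$ depending only on $d$.

**Claim.** *If a completion has $J>J_0-\gamma\kappa\alpha$, then at least $c_1m$ of its anchors are tests with $\mathrm{fail}(\theta)\le C_1/A$ under the assignment of Stage 2.*

By Eq. (9), some state $\hat s$ has $D(\hat s)+|u(\hat s)-p_0|^2<\alpha$. Since $D\ge-\alpha$, it satisfies $|u(\hat s)-p_0|\le1/64$. For $|p-p_0|\le1/64$, define
$$\Phi_p(s)=D(s)+2^{10}\alpha|u(s)-p|^2,\qquad L_p(s)=\Phi_p(s)-\min\Phi_p\ge0.$$
Then $\min\Phi_p\le\Phi_p(\hat s)\le2\alpha$.

*Near-minimizers are tests.* Suppose $L_p(s)\le\alpha$. Then $D(s)\le3\alpha$ and $|u(s)-p|\le1/16$, so $|u(s)-p_0|\le5/64$. This location excludes all states except tests and exits. An exit would have $D\ge(3/64)^2>3\alpha$ by Eq. (10). Hence $s$ is a test, and $u(s)\ge\frac14\mathbf 1$.

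*A one-step estimate.* At such a state, use the notation of Stage 2 and put $\mathcal E=\mathbb E|e|^2$. Eq. (13) gives
$$\mathbb ED(s')-D(s)\le3\alpha\Delta^2-\mathcal E-\tau\Psi(s)/\gamma.$$
We have $u'-u=\xi\odot u+e$. By Eq. (12), $\mathbb E(u'-u)=-\tau f/\gamma-\mathbb E[\xi\odot e]$, and $\|f\|\le2$. Therefore
$$|\mathbb E(u'-u)|\le C\Delta^2+3\Delta\sqrt{\mathcal E},\qquad\mathbb E|u'-u|^2\le2d\Delta^2+2\mathcal E.$$
It follows that $\mathbb E|u'-p|^2-|u-p|^2\le C(\Delta^2+\mathcal E)$.

Multiply this last bound by $2^{10}\alpha$ and add the bound on $D$. Take $\varepsilon$ small enough that $2^{10}C\alpha\le1/2$. Using $\alpha\Delta^2=dh^2$ and $\tau/\gamma\le\Delta^2$, we obtain a constant $C_0=C_0(d)$ such that
$$\mathbb EL_p(s')+\tfrac12\mathcal E+\frac\tau\gamma\big(\Psi(s)+2\alpha\big)\le L_p(s)+C_0h^2\qquad\text{whenever }L_p(s)\le\alpha.\tag{16}$$
All three terms on the left are nonnegative.

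Let $K=12C_0$, and let $\mathcal N_p$ be the set of anchors with $L_p\le Kh^2$. For large $H$ we have $Kh^2\le\alpha$, so Eq. (16) applies throughout $\mathcal N_p$. Each member is therefore a test with $\Psi+2\alpha\le13C_0h^2/\tau\le39C_0\alpha$. Eq. (14) and $\rho=A\alpha$ show that its failure probability is at most $C_1/A$.

*Each $\mathcal N_p$ is large.* At a minimizer $s$ of $\Phi_p$, Eq. (16) gives $\mathbb E[L_p(s')+|e|^2]\le2C_0h^2$. Every $\xi\in\Xi$ has probability at least $1/(3|\Xi|)$. By Markov's inequality, the conditional expectation given $\xi$ is at most $Kh^2$ for at least half of the points of $\Xi$.

For each such $\xi$, some anchor $s'\in\mathcal N_p$ has $|u(s')-(\mathbf 1+\xi)\odot u(s)|\le\sqrt K\,h$. The points $(\mathbf 1+\xi)\odot u(s)$ are $h/4$-separated, so one anchor serves at most $C$ of them. Consequently,
$$|\mathcal N_p|\ge c|\Xi|\ge c(\Delta/h)^d.\tag{17}$$

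*Distant centers give disjoint sets.* Let $s\in\mathcal N_p\cap\mathcal N_{p'}$. The difference $L_p-L_{p'}$ equals $2^{11}\alpha\langle u(\cdot),p'-p\rangle$ plus a constant. Applying Eq. (16) at $s$ for both centers gives $\mathcal E\le Ch^2$ and
$$2^{11}\alpha\,\mathbb E|\langle u'-u,p'-p\rangle|\le\mathbb EL_p(s')+\mathbb EL_{p'}(s')+L_p(s)+L_{p'}(s)\le Ch^2.\tag{18}$$

For a unit vector $\omega$, choose $i$ with $|\omega_i|\ge d^{-1/2}$. Given $\xi_i$, the other coordinates of $\xi$ have mean zero. Also $\mathbb E|\xi_i|\ge\Delta/3$ by Eq. (8). Jensen's inequality yields
$$\mathbb E|\langle u'-u,\omega\rangle|\ge|\omega_i|\,u_i\,\mathbb E|\xi_i|-\sqrt{\mathcal E}\ge\frac{\Delta}{12\sqrt d}-Ch\ge c\Delta,$$
because $h\le8\Delta\sqrt\varepsilon$. Together with Eq. (18), this gives $|p-p'|\le Ch^2/(\alpha\Delta)\le C\Delta$.

Now let $p$ range over the points of $p_0+\Delta\mathbb Z^d$ within distance $1/64$ of $p_0$. There are at least $c\Delta^{-d}$ of them, and each state lies in at most $C$ of the sets $\mathcal N_p$. By Eq. (17), their union has at least $c_1h^{-d}=c_1m$ members. This proves the Claim.

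***Stage 5: conclusion.*** Take the tests from Lemma 3 with $c=c_1$, and obtain $\eta$. Fix an integer $A>C_1/\eta$, and then fix $H_k$ and $\varepsilon_k$. This order is legitimate because $c_1$ and $C_1$ depend neither on $A$ nor on the tests.

A satisfiable formula gives Eq. (15). If every assignment violates at least $\beta N$ clauses, Lemma 3 and the Claim give $\overline J\le J_0-\gamma\kappa\alpha$. The two cases are separated by
$$\tfrac34\gamma\kappa\alpha\ge3\gamma\varepsilon>2\varepsilon.$$
An $\varepsilon$-approximation of $\overline J$ therefore solves Gap-3SAT$_\beta$.

All entries of the instance and both thresholds are rational. They can be constructed in time $2^{C_2N/m}$ times a polynomial in $N$, $m$ and the bit lengths of $\gamma,\varepsilon$. Here $C_2$ depends only on $k$ and $\beta$.

For (a), use any satisfiable formula. A completion with $J\ge\overline J-\varepsilon$ meets the hypothesis of the Claim, so it has at least $c_1m$ anchors.

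For (b), keep one of $H$ and $1/\varepsilon$ fixed, and take the other polynomially large so that $m\ge N$. The reduction then runs in polynomial time, and the PCP theorem applies.

For (c), take $\beta,\zeta$ from Gap-ETH and set $c_2=\zeta/(2C_2)$. Enlarge $H_k$ so that $c_2m\ge1$. For fixed $H$ and $\varepsilon$, an algorithm running in time $O(n^{c_2m})$ would solve Gap-3SAT$_\beta$ in time $\mathrm{poly}(N)\,2^{\zeta N/2}$, a contradiction.

Since $m=\Theta_k((H/\varepsilon)^{(k-1)/2})$, all three parts follow. ∎
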